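# A hazard rate inequality for heavy-tailed sums, with application to multiple testing of partial conjunction hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial conjunction (PC) $p$-values are conservative, and power can be gained by discarding the large ones before correcting for multiplicity. This requires the PC $p$-values to stay valid conditionally on selection. Dickhaus, Heller, Hoang and Rinott proved that they do for Fisher's method, by means of a hazard rate inequality for sums of exponential order statistics. We extend their inequality to a nonparametric class of distributions. Besides the exponential, the class contains every Pareto, Fréchet, inverse gamma and lognormal distribution. It follows that, for uniform null $p$-values, the exactly calibrated harmonic mean and Lévy combinations are conditionally valid. We obtain the same conclusion for the power mean with any real exponent. The proof rests on a monotonicity property of the order statistics of a sample whose sum is conditioned to exceed a threshold. We also show that conditional validity fails for the Cauchy combination, and that it can fail for the harmonic mean when the null $p$-values are conservative.

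## 1 Introduction

Consider $m$ features, such as genetic variants, each of which has been tested in $n$ independent studies. The results form an $n\times m$ matrix of elementary $p$-values, with one column per feature. To claim that a signal is present in at least $r$ studies, one must reject the partial conjunction (PC) null hypothesis $H^{r/n}$, under which fewer than $r$ of the feature's $n$ elementary null hypotheses are false (Benjamini and Heller, 2008). Throughout, $2\le r\le n$ and $\ell=n-r+1$.

In typical applications most features have no signal in any study. Their PC $p$-values are far larger than uniform, yet they count in full in a multiplicity correction. One remedy is adaptive filtering, introduced by Wang et al. (2022) for the Bonferroni combination and developed further by Tran (2026). Another is the `CoFilter` procedure of Dickhaus, Heller, Hoang and Rinott (2021), henceforth DHHR. Section 1.1 recalls the inequality behind `CoFilter`, and Section 1.2 describes our extension of it.

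### 1.1 Sum-based tests of partial conjunction hypotheses

Let $p_{(1):n}\le\dots\le p_{(n):n}$ be the ordered $p$-values of one feature. Choose a continuous distribution $F$ with survival function $\bar F$, and give a $p$-value $p$ the *score* $\bar F^{-1}(p)$. Let $\bar F_\ell$ be the survival function of a sum of $\ell$ iid variables with law $F$. Adding the $\ell$ smallest scores gives the PC $p$-value
$$
p_F^{r/n}=\bar F_\ell\Big(\sum_{i=r}^n \bar F^{-1}(p_{(i):n})\Big).\tag{1}
$$
Exponential scores give Fisher's method.

A $p$-value $p$ that has been selected because $p\le\tau$ is naturally replaced by $p/\tau$. This is conditionally valid for every $\tau$ if and only if
$$
\mathbb P(p\le u)/u\ \text{ is nondecreasing in } u\in(0,1].\tag{2}
$$
Following Zhao, Small and Su (2019), we call such a $p$-value *uniformly valid*.

Theorem 3.1 of DHHR concerns $\ell$ iid exponential variables that are pooled with arbitrary positive variables independent of them. It states that the sum of the $\ell$ smallest members of the pool is smaller, in the hazard rate order, than the sum of the $\ell$ exponentials. This yields (2) for Fisher's method. DHHR note that their proof also covers gamma variables with a common scale, and they pose the problem of justifying other combining methods.

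Many methods in current use have heavy-tailed scores. Examples are the harmonic mean (Good, 1958; Wilson, 2019), other negative power means (Vovk and Wang, 2020), the Lévy combination (Wilson, 2021) and the Cauchy combination (Liu and Xie, 2020). Gui, Jiang and Wang (2023) compare such methods for the global null hypothesis.

Heavy-tailed scores are attractive when a signal is present in only $r$ studies. Suppose that $p_{(r):n}=\varepsilon\downarrow0$ while the larger $p$-values stay fixed. Then (1) is asymptotic to $\ell\varepsilon$ for the harmonic mean, whereas it is of order $\varepsilon\log^{\ell-1}(1/\varepsilon)$ for Fisher's method.

### 1.2 Contributions

Our main result, Theorem 3.1, proves the inequality of DHHR for every distribution on a half-line $(b,\infty)$, $b\ge0$, whose smooth density $f$ and hazard rate $h$ satisfy two shape conditions: $xf'(x)/f(x)$ is convex, and $xh'(x)/h(x)$ is nonincreasing. No moments are required. To our knowledge, the inequality was not previously known for any heavy-tailed distribution when $\ell\ge2$. In Section 3.2 we prove uniform validity for all power means. In Section 3.3 we give three counterexamples that limit further extensions.

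The proof of DHHR uses the independence of a sum and the proportions of its summands, a property that characterizes the gamma family (Lukacs, 1955). Moreover, a heavy-tailed sum does not have an increasing hazard rate, so even subtracting a constant from it need not decrease it in the hazard rate order.

We keep the first step of DHHR, which conditions on the additional variables and writes the statistic as a minimum of partial sums. We then prove a stochastic monotonicity theorem for these partial sums (Theorem 3.7). Its model, including the use of induction on the number of summands, is the theorem of Efron (1965) that independent log-concave variables increase stochastically with their sum. Efron's hypothesis excludes heavy tails. For heavy tails, the law of a sample with a large sum is well understood asymptotically (Armendáriz and Loulakis, 2011), but we need a comparison between any two finite thresholds.

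## 2 Testing multiple partial conjunction hypotheses with general scores

We make the same assumption on a true PC null hypothesis as DHHR.

**Assumption 1.** Some $\ell$ of the $p$-values $p_1,\dots,p_n$ are iid uniform on $[0,1]$ and are jointly independent of the other $r-1$.

The joint law of the other $r-1$ $p$-values is unrestricted. Our second assumption concerns the score distribution, which the analyst chooses.

**Assumption 2.** For some $b\ge0$, the distribution $F$ has a density $f$ that is positive and twice continuously differentiable on $(b,\infty)$ and vanishes elsewhere. With $h=f/\bar F$,

1. $xf'(x)/f(x)$ is convex on $(b,\infty)$;
2. $xh'(x)/h(x)$ is nonincreasing on $(b,\infty)$.

For the standard exponential distribution, these two functions are $-x$ and $0$. The following is the procedure of DHHR, with a general combining method in its first step.

**Algorithm 2.1** (`CoFilter`). Fix $\tau\in(0,1]$.

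- (i) Compute a PC $p$-value $p_j^{r/n}$ from each column $j=1,\dots,m$.
- (ii) Retain the set $\mathcal S_\tau=\{j:p_j^{r/n}\le\tau\}$.
- (iii) Apply a multiple testing procedure to $\{p_j^{r/n}/\tau:j\in\mathcal S_\tau\}$.

For the harmonic mean, step (i) uses (1) with $\bar F(x)=1/x$, $x\ge1$. For the Lévy combination, $\bar F(x)=2\Phi(x^{-1/2})-1$, where $\Phi$ is the standard normal distribution function. Since the Lévy distribution is stable, (1) then has the closed form
$$
p_F^{r/n}=2\Phi\big(\ell/\sqrt T\big)-1,\qquad T=\sum_{i=r}^n\Big[\Phi^{-1}\Big(\frac{1+p_{(i):n}}2\Big)\Big]^{-2}.
$$

## 3 Main theorem and proof

Write $T\le_{hr}S$ if $\mathbb P(T>t)/\mathbb P(S>t)$ is nonincreasing in $t$ wherever the denominator is positive. Write $X_{(i):k}$ for the $i$th smallest of $X_1,\dots,X_k$.

**Theorem 3.1.** *Let $F$ satisfy Assumption 2, and let $X_1,\dots,X_\ell$ and $Z_1,\dots,Z_\ell$ be iid with law $F$. For $n>\ell$, let $(X_{\ell+1},\dots,X_n)$ be any random vector in $[0,\infty]^{n-\ell}$ that is independent of $(X_1,\dots,X_\ell)$. Then*
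$$
X_{(1):n}+\dots+X_{(\ell):n}\ \le_{hr}\ Z_1+\dots+Z_\ell.\tag{3}
$$

The proof is in Section 3.1. The next proposition, verified in the Appendix, shows the range of the theorem.

**Proposition 3.2.** *The following distributions satisfy Assumption 2, at any scale:*

- *(a) Pareto, $\bar F(x)=x^{-a}$ for $x\ge1$, with any $a>0$;*
- *(b) Weibull, $\bar F(x)=\exp(-x^a)$, and Burr, $\bar F(x)=(1+x^a)^{-q}$, with $0<a\le1$ and $q>0$;*
- *(c) gamma with shape at least one;*
- *(d) lognormal, and log-gamma with shape at least one;*
- *(e) every negative power of a gamma variable, in particular the inverse gamma, Lévy and Fréchet distributions.*

**Corollary 3.3.** *Under Assumptions 1 and 2, the PC $p$-value (1) is uniformly valid.*

*Proof.* The scores of the uniform $p$-values are iid with law $F$, so Theorem 3.1 applies to the sum $T$ of the $\ell$ smallest scores. The function $\bar F_\ell$ is continuous and strictly decreasing on $[\ell b,\infty)$. Hence, for $t\ge\ell b$ and $u=\bar F_\ell(t)$,
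$$
\mathbb P(p_F^{r/n}\le u)/u=\mathbb P(T\ge t)/\bar F_\ell(t).
$$
By (3) and passage to left limits, the right side is nonincreasing in $t$. It is therefore nondecreasing in $u$. ∎

### 3.1 Proof of Theorem 3.1

We first study the minimum of a sample whose sum exceeds $t$ (Lemmas 3.4–3.6). Removing the minimum repeatedly then gives control of all partial sums of the order statistics (Theorem 3.7). Assumption 2 is in force throughout. Until the last step of the proof, $X_1,X_2,\dots$ are iid with law $F$.

For $x>b$ define
$$
\psi(x)=-1-\frac{xf'(x)}{f(x)},\qquad \chi(x)=xh(x).
$$
Differentiation gives
$$
(xf(x))'=-\psi(x)f(x),\qquad \frac{x\chi'(x)}{\chi(x)}=1+\frac{xh'(x)}{h(x)}=\chi(x)-\psi(x).\tag{4}
$$
Thus Assumption 2 says that $\psi$ is concave and that $\chi-\psi$ is nonincreasing.

If $\chi-\psi$ were negative somewhere, (4) would give $\chi(x)=O(x^{-\delta})$ as $x\to\infty$, for some $\delta>0$. Then $h$ would be integrable at infinity, contradicting $\bar F(x)\to0$. So $\chi'\ge0$, and
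$$
0\le\chi'(x)\le\psi'(x)\le\psi'(c)\qquad\text{for } b<c\le x.\tag{5}
$$
Since $\psi$ is nondecreasing, the density $e^yf(e^y)$ of $\log X_1$ is log-concave, and so $xf(x)\to0$ as $x\to\infty$. Integrating the first identity in (4) gives
$$
\mathbb E[\psi(X_1)\mid X_1>c]=\chi(c),\qquad c>b.\tag{6}
$$
This expectation converges absolutely, because $\psi\ge\psi(c)$ on $(c,\infty)$.

For $k\ge1$, $c\ge0$ and $t\in\mathbb R$, put
$$
E_k(c,t)=\{X_{(1):k}>c,\ X_1+\dots+X_k>t\},\qquad P_k(c,t)=\mathbb P(E_k(c,t))>0.
$$
For $c>b$, also put
$$
\Theta_k(c,t)=\mathbb E\Big[\sum_{i=1}^k\psi(X_i)\ \Big|\ E_k(c,t)\Big].
$$
Both $P_k$ and $\Theta_k$ are continuous, by dominated convergence.

The function $\Theta_k$ measures the effect of rescaling: for $c>b$ and $u\ge0$,
$$
\frac{d}{du}\log P_k(e^uc,e^ut)=-\Theta_k(e^uc,e^ut).\tag{7}
$$
To see this, write $P_k(e^uc,e^ut)$ as the integral of $\prod_i e^uf(e^ux_i)$ over the fixed region $\{\min_i x_i>c,\ \sum_i x_i>t\}$. By (4), the logarithmic $u$-derivative of the integrand is $-\sum_i\psi(e^ux_i)$. Fubini's theorem applies by the absolute convergence in (6), and gives
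$$
P_k(e^uc,e^ut)-P_k(c,t)=-\int_0^u(\Theta_kP_k)(e^wc,e^wt)\,dw.
$$
This proves (7).

We shall repeatedly use the following consequence of independence and symmetry.

**(M)** Let $k\ge2$. On the event $E_k(c,t)$, the minimum $X_{(1):k}$ has subprobability density $kf(x)P_{k-1}(x,t-x)$, $x>c$. Given this event and $X_{(1):k}=x$, the remaining order statistics are distributed as those of $X_1,\dots,X_{k-1}$ given $E_{k-1}(x,t-x)$.

**Lemma 3.4.** *If $c>b$, $t\ge kc$ and $\lambda\ge1$, then*
$$
\Theta_k(\lambda c,\lambda t)\le\Theta_k(c,t)+(\lambda-1)\,t\,\psi'(c).
$$

*Proof.* Fix $\beta\ge0$. We claim that whenever $c>b$, $\psi'(c)\le\beta$ and $t\ge kc$, the function
$$
L_{k,c,t}(u)=P_k(e^uc,e^ut)\exp(\beta te^u)
$$
is log-convex on $[0,\infty)$.

For $x\ge c$, let
$$
I_x(u)=e^uf(e^ux)\exp(\beta xe^u),\qquad J_x(u)=\bar F(e^ux)\exp(\beta xe^u).
$$
With $z=e^ux$, the second derivatives of $\log I_x$ and $\log J_x$ are $z(\beta-\psi'(z))$ and $z(\beta-\chi'(z))$. Both are nonnegative by (5). Since $L_{1,c,t}=J_t$, the claim holds for $k=1$.

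Let $k\ge2$. If the minimum exceeds $t/k$, the condition on the sum holds automatically. So (M) gives
$$
P_k(c,t)=k\int_c^{t/k}f(x)P_{k-1}(x,t-x)\,dx+\bar F(t/k)^k.
$$
Apply this at $(e^uc,e^ut)$, rescale the variable of integration and multiply by $\exp(\beta te^u)$. The result is
$$
L_{k,c,t}(u)=k\int_c^{t/k}I_x(u)\,L_{k-1,x,t-x}(u)\,dx+J_{t/k}(u)^k.
$$
In the integral, $\psi'(x)\le\beta$ and $t-x\ge(k-1)x$, so the induction hypothesis applies. Log-convexity is preserved by products and, by Hölder's inequality, by sums and integrals. The claim follows.

Now take $\beta=\psi'(c)$. By the claim and (7), the function $\beta te^u-\Theta_k(e^uc,e^ut)$ is nondecreasing in $u\ge0$. Comparing $u=0$ with $u=\log\lambda$ proves the lemma. ∎

**Lemma 3.5.** *For every $k\ge1$ and $t\in\mathbb R$, the function $\Theta_k(c,t)$ is nondecreasing in $c>b$.*

*Proof.* We use induction on $k$. By (6), $\Theta_1(c,t)=\chi(\max\{c,t\})$, which is nondecreasing in $c$.

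Let $k\ge2$. By (M), $\Theta_k(c,t)$ is the average over $x>c$ of
$$
G(x)=\psi(x)+\Theta_{k-1}(x,t-x)
$$
with respect to the weight $f(x)P_{k-1}(x,t-x)$. This weight does not involve $c$, so it is enough to show that $G$ is nondecreasing on $(b,\infty)$.

For $x\ge t/k$, (6) gives $G(x)=\psi(x)+(k-1)\chi(x)$, which is nondecreasing by (5).

For $b<x<x'\le t/k$, put $s=t-x$, $s'=t-x'$ and $\lambda=s/s'$. Then $s'\ge(k-1)x'>0$ and $\lambda>1$. We use in turn the induction hypothesis, Lemma 3.4 and the concavity of $\psi$:
$$
\begin{aligned}
\Theta_{k-1}(x,s)&\le\Theta_{k-1}(\lambda x',\lambda s')\\
&\le\Theta_{k-1}(x',s')+(x'-x)\,\psi'(x')\\
&\le\Theta_{k-1}(x',s')+\psi(x')-\psi(x).
\end{aligned}
$$
Hence $G(x)\le G(x')$. ∎

**Lemma 3.6.** *For $c,x\ge0$ and $t>0$, let $R(c,x,t)=\mathbb P(X_{(1):k}>x\mid E_k(c,t))$. Then $R$ is nondecreasing in $c$, and*
$$
R(\lambda c,\lambda x,\lambda t)\le R(c,x,t)\qquad\text{for all }\lambda\ge1.\tag{8}
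$$

*Proof.* We have $R(c,x,t)=\min\{1,P_k(x,t)/P_k(c,t)\}$, which gives the first assertion.

If $x\le c$, both sides of (8) equal one. If $b<c<x$, then (7) and Lemma 3.5 give, for $u\ge0$,
$$
\frac d{du}\log R(e^uc,e^ux,e^ut)=\Theta_k(e^uc,e^ut)-\Theta_k(e^ux,e^ut)\le0.
$$
So (8) holds for $c>b$, and by continuity for $c=b$. Finally, if $c<b$, then
$$
R(\lambda c,\lambda x,\lambda t)\le R(\lambda b,\lambda x,\lambda t)\le R(b,x,t)=R(c,x,t).\qquad∎
$$

Call a family of laws on $\mathbb R^k$ *stochastically increasing* in a parameter if the integral of every bounded, measurable, coordinatewise nondecreasing function is nondecreasing in that parameter. *Stochastically decreasing* is defined analogously.

For $t>0$, let $D=(D_1,\dots,D_k)$ be the vector of relative shortfalls
$$
D_j=\Big(1-\frac{X_{(1):k}+\dots+X_{(j):k}}t\Big)^+.
$$
For $v\ge0$, let $\mu_k(v,t)$ be the law of $D$ given $E_k(vt,t)$.

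**Theorem 3.7.** *The law $\mu_k(v,t)$ is stochastically increasing in $t>0$ and stochastically decreasing in $v\ge0$.*

*Proof.* For $k=1$ the law is the point mass at zero. Let $k\ge2$, and assume the result for $k-1$. Let $\varphi$ be bounded, measurable and nondecreasing on $[0,1]^k$.

Let $V_{v,t}$ have the law of $X_{(1):k}/t$ given $E_k(vt,t)$. Then $\mathbb P(V_{v,t}>w)=R(vt,wt,t)$ for $w\ge0$. By Lemma 3.6, $V_{v,t}$ is stochastically increasing in $v$ and stochastically decreasing in $t$.

Now condition also on $X_{(1):k}=wt$. If $w\ge1$, then $D=0$. If $w<1$, then $D_1=1-w$, and for $1\le j<k$,
$$
D_{j+1}=(1-w)D_j',\qquad D'_j=\Big(1-\frac{X_{(2):k}+\dots+X_{(j+1):k}}{(1-w)t}\Big)^+.
$$
By (M), the vector $D'$ has law
$$
\mu_{k-1}\Big(\frac w{1-w},\,(1-w)t\Big).\tag{9}
$$
For $0\le w<1$, define $g(w,t)=\mathbb E\,\varphi\big(1-w,(1-w)D'\big)$, where $D'$ has law (9). For $w\ge1$, put $g(w,t)=\varphi(0)$. Then
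$$
\int\varphi\,d\mu_k(v,t)=\mathbb E\,g(V_{v,t},t).\tag{10}
$$

By the induction hypothesis, $g$ is nondecreasing in $t$. It is also nonincreasing in $w$. Indeed, as $w$ grows in $[0,1)$, the first argument in (9) increases and the second decreases, and both changes make $D'$ stochastically smaller. The factor $1-w$ decreases as well, and $\varphi(0)$ is the least value of $\varphi$.

These two properties of $g$, together with the monotonicity of $V_{v,t}$, show that (10) is nondecreasing in $t$ and nonincreasing in $v$. ∎

*Completion of the proof of Theorem 3.1.* Let $T$ be the left side of (3), and let $S=X_1+\dots+X_\ell$. Then $0\le T\le S$. We show that
$$
\rho(t)=\mathbb P(T\ge t)/\mathbb P(S>t)
$$
is nonincreasing. Taking right limits then gives (3). Since $\rho\le1$ everywhere and $\rho(t)=1$ for $t\le0$, we may assume $t>0$.

As in DHHR, we condition on $X_{\ell+1},\dots,X_n$. This does not change the denominator, so it suffices to treat the case in which these variables are constants.

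Let $K_i\in[0,\infty]$ be the sum of the $i$ smallest of these constants, with $K_0=0$ and $K_i=\infty$ for $i>n-\ell$. Let $A_j=X_{(1):\ell}+\dots+X_{(j):\ell}$, with $A_0=0$. Then
$$
T=\min_{0\le j\le\ell}(A_j+K_{\ell-j}).
$$
For $j\ge1$, the inequality $A_j+K_{\ell-j}\ge t$ is equivalent to $D_j\le K_{\ell-j}/t$, because $K_{\ell-j}\ge0$. Also, $T\ge t$ implies $S>t$ almost surely. Therefore
$$
\rho(t)=\mathbf 1\{K_\ell\ge t\}\;\mu_\ell(0,t)(B_t),\qquad B_t=\{d:\ d_j\le K_{\ell-j}/t\text{ for }1\le j\le\ell\}.
$$
The indicator of $B_t$ is coordinatewise nonincreasing, and $B_t$ shrinks as $t$ grows. For $t<t'$, Theorem 3.7 thus gives
$$
\mu_\ell(0,t')(B_{t'})\le\mu_\ell(0,t')(B_t)\le\mu_\ell(0,t)(B_t).
$$
Hence $\rho(t')\le\rho(t)$. ∎

### 3.2 A result for all power means

For $\gamma\ne0$, let $M_\gamma(u_1,\dots,u_\ell)=(\ell^{-1}\sum_iu_i^\gamma)^{1/\gamma}$, and let $M_0$ be the geometric mean. Let $Q_\gamma$ be the distribution function of $M_\gamma$ evaluated at $\ell$ iid uniform variables. Define
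$$
p_\gamma^{r/n}=Q_\gamma\big(M_\gamma(p_{(r):n},\dots,p_{(n):n})\big).\tag{11}
$$

**Theorem 3.8.** *Under Assumption 1, $p_\gamma^{r/n}$ is uniformly valid for every $\gamma\in\mathbb R$.*

*Proof.* For $\gamma<0$, (11) equals (1) with Pareto scores of index $-1/\gamma$. For $\gamma=0$, it equals (1) with exponential scores. Corollary 3.3 covers both cases. For $\gamma>0$ we adapt the proof of Theorem 3.7, removing the maximum instead of the minimum.

Put $a=1/\gamma$. For $v>0$, let $\nu_k(v)$ be the probability law with density proportional to $\prod_iy_i^{a-1}$ on
$$
\Big\{y\in(0,\infty)^k:\ \sum_iy_i<1,\ \max_iy_i<v\Big\}.
$$
Let $C_j$ be one minus the sum of the $j$ largest coordinates. We claim that under $\nu_k(v)$ the vector $C=(C_1,\dots,C_k)$ is stochastically decreasing in $v$.

The law of the maximum under $\nu_k(v)$ is its law under $\nu_k(1)$ conditioned to lie below $v$. It is therefore stochastically increasing in $v$, which settles $k=1$.

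For $k\ge2$, condition on the maximum being $w$. By homogeneity of the density, the other coordinates divided by $1-w$ have law $\nu_{k-1}(w/(1-w))$. Moreover, $C=(1-w)(1,C')$, where $C'$ is computed from these rescaled coordinates. This conditional law of $C$ does not involve $v$, and by induction it is stochastically decreasing in $w$. Averaging over $w$ proves the claim.

Label the uniform $p$-values $p_1,\dots,p_\ell$, and condition on the others. Put $Y_i=p_i^\gamma$ and $S=Y_1+\dots+Y_\ell$. Given $S<s$, the vector $(Y_1,\dots,Y_\ell)/s$ has law $\nu_\ell(1/s)$. Its vector $C$ is therefore stochastically increasing in $s$.

Let $T\ge S$ be the sum of the $\ell$ largest of $Y_1,\dots,Y_n$. Let $K_i\ge0$ be the sum of the $i$ largest of $Y_{\ell+1},\dots,Y_n$. With $C_0=1$, we have $T\le s$ if and only if
$$
C_{\ell-i}\ge K_i/s\qquad\text{for }0\le i\le\min\{\ell,n-\ell\}.
$$
The indicator of this condition is nondecreasing in both $C$ and $s$. Hence $\mathbb P(T\le s)/\mathbb P(S\le s)$ is nondecreasing on $(0,\ell]$, and it remains so after the conditioning is removed. This ratio equals $\mathbb P(p^{r/n}_\gamma\le u)/u$ at $u=\mathbb P(S\le s)$, which proves (2). ∎

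### 3.3 Three cases in which the inequality fails

Theorem 3.1 uses scores that are bounded below, shape conditions on $F$, and exactly uniform null $p$-values. None of the three can simply be dropped.

**Proposition 3.9.**

- *(a) Let $F$ be a Cauchy or Student distribution, $2\le\ell<n$ and $0<u<\tau<1$. The supremum of $\mathbb P(p_F^{r/n}\le u\mid p_F^{r/n}\le\tau)$ over all laws satisfying Assumption 1 equals one.*
- *(b) Inequality (3) fails for $\ell=3$, $n=4$ and some mixture $F$ of two exponential distributions.*
- *(c) Let $n=3$ and $r=2$. Let $p_1$ be uniform, let $p_2$ be independent of $p_1$ with $\mathbb P(p_2\le u)=u^d$, and let $p_3=0$. For all large $d$, the harmonic mean $p$-value $p_{-1}^{2/3}$ is not uniformly valid.*

*Proof.* (a) In addition to the $\ell$ null scores, take one score equal to $-K<0$ and any others equal to $+\infty$. Let $A$ be the sum of the $\ell-1$ smallest null scores, and put $q(x)=\mathbb P(A\ge x)$. The statistic is $T=A+\min\{X_{(\ell):\ell},-K\}$. If $t+K>0$, then $\{T\ge t\}=\{A\ge t+K\}$, because $A>0$ forces $X_{(\ell):\ell}>0$.

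Let $t_\tau<t_u$ be the critical values at levels $\tau$ and $u$. For large $K$, the conditional probability equals $q(t_u+K)/q(t_\tau+K)$. If its upper limit as $K\to\infty$ were less than one, $q$ would decay exponentially. But $q(x)\ge\bar F(x)^\ell$ for $x>0$, and this lower bound decays polynomially.

(b) Let $F$ be the equal mixture of the exponential laws with rates $1$ and $\varepsilon$, and take $X_4=0$. Then $T=X_{(1):3}+X_{(2):3}$. Let $\bar\Gamma_k$ be the survival function of a sum of $k$ independent standard exponentials. For fixed $t$, as $\varepsilon\downarrow0$,
$$
\mathbb P(S>t)\to\frac{7+\bar\Gamma_3(t)}8,\qquad \frac12\le\lim\mathbb P(T>t)\le\frac{1+\bar\Gamma_2(t)}2.
$$
Since $\bar\Gamma_3(20)=221e^{-20}>147e^{-20}=7\bar\Gamma_2(20)$, the limit of $\mathbb P(T>t)/\mathbb P(S>t)$ is below $4/7$ at $t=20$. This limit tends to $4/7$ as $t\to\infty$. It therefore increases between two fixed values of $t$, and so does the ratio itself when $\varepsilon$ is small.

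(c) Here $T=1/p_1+1/p_2$. For $t\ge2$, direct integration gives
$$
\bar F_2(t)=\frac2t+\frac{2\log(t-1)}{t^2}.
$$
As $d\to\infty$, $p_2\to1$ in probability, so
$$
\frac{\mathbb P(T\ge t)}{\bar F_2(t)}\to\frac{t^2}{2(t-1)\{t+\log(t-1)\}}.
$$
The limit is below $1/2$ at $t=5$, because $4\log4>5$, and it tends to $1/2$ as $t\to\infty$. We conclude as in (b). ∎

## 4 Error control for the filtered procedure

**Proposition 4.1.** *Suppose that the columns of the $p$-value matrix are independent and that Assumption 1 holds for every true PC null hypothesis. In step (i) of Algorithm 2.1, use either (1) with $F$ satisfying Assumption 2, or (11) with any $\gamma\in\mathbb R$. If step (iii) is Holm's procedure at level $\alpha$, the family-wise error rate is at most $\alpha$. If it is the Benjamini–Hochberg procedure at level $\alpha$, the false discovery rate is at most $\alpha$.*

*Proof.* Given $\mathcal S_\tau$, the variables $p_j^{r/n}/\tau$, $j\in\mathcal S_\tau$, are independent. Those belonging to true null hypotheses are valid, by Corollary 3.3 or Theorem 3.8. For independent $p$-values that are valid under the null, the two procedures control their respective error rates (Holm, 1979; Benjamini and Hochberg, 1995; Benjamini and Yekutieli, 2001). It remains to average over $\mathcal S_\tau$. ∎

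For weakly dependent columns, DHHR give asymptotic guarantees in their Propositions 4.2 and 4.3. These results take conditional validity as a hypothesis, alongside conditions on limiting empirical distributions. Corollary 3.3 and Theorem 3.8 supply that hypothesis for the combining methods considered here.

## 5 Discussion

The hazard rate inequality behind `CoFilter` holds well beyond the gamma family, even for scores with infinite mean. With uniform null $p$-values, the analyst may therefore filter after combining by any power mean, or by Lévy, Fréchet or lognormal scores. Our results concern the exact calibrations (1) and (11). We make no claim for tail approximations such as $\ell\bar F(T)$.

Heavy-tailed scores call for more care with composite null hypotheses than Fisher's method does. DHHR prove conditional validity of Fisher's method for independent $p$-values with distribution functions of the form $u^{d_i}$, and they conjecture it for null $p$-values that are conservative in the likelihood ratio order. The null $p$-values in Proposition 3.9(c) are of both kinds, so Corollary 3.3 cannot be extended to either class for the harmonic mean.

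Assumption 2 is sufficient for (3) but not necessary. It excludes gamma distributions with shape below one, which the argument of DHHR does cover. It also excludes the half-Cauchy distribution, for which we do not know whether (3) holds. The later steps of our proof use the shape conditions only through Lemma 3.6, so establishing (8) for all $k$ would suffice to treat further distributions on a half-line.

## Appendix: Proof of Proposition 3.2

Assumption 2 is invariant under scaling, and its smoothness requirement is clear in each case. By (4), we must check that $\psi$ is concave and that $\chi-\psi=1+xh'/h$ is nonincreasing. In all cases $xf(x)\to0$ as $x\to\infty$, so (6) follows directly from (4).

For (a) and (b), both properties can be read from the following table.

| Distribution | $\psi(x)$ | $\chi(x)-\psi(x)$ |
|---|---|---|
| Pareto | $a$ | $0$ |
| Weibull | $ax^a-a$ | $a$ |
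| Burr | $a(q+1)\dfrac{x^a}{1+x^a}-a$ | $\dfrac a{1+x^a}$ |

For (c), with shape $a\ge1$, we have $\psi(x)=x-a$. By (6), $\chi(x)-\psi(x)=\mathbb E[X-x\mid X>x]$. This mean residual life is nonincreasing because the density is log-concave.

For (d) and (e), put $W=\log X$ and $\eta(y)=\psi(e^y)$. Then $-\eta$ is the logarithmic derivative of the density of $W$. We find:

- $\eta(y)=y/\sigma^2$ if $W\sim N(0,\sigma^2)$;
- $\eta(y)=q-(a-1)/y$, for $y>0$, if $W$ is gamma with shape $a\ge1$ and rate $q$;
- $\eta(y)=aq-qe^{-qy}$ if $X^{-q}$ is gamma with shape $a>0$ and rate one, where $q>0$.

In each case $\eta$ is nondecreasing and concave. Hence $\psi(x)=\eta(\log x)$ is concave, and $W$ has a log-concave density. By (6),
$$
\chi(e^y)-\psi(e^y)=\mathbb E[\eta(W)-\eta(y)\mid W>y]=\int_0^\infty\eta'(y+z)\,\frac{\mathbb P(W>y+z)}{\mathbb P(W>y)}\,dz.
$$
Both factors in the integrand are nonnegative. The first is nonincreasing in $y$ by concavity of $\eta$. The second is nonincreasing in $y$ because a log-concave density has a log-concave survival function. So $\chi-\psi$ is nonincreasing. ∎
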